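# Optimal evaluation complexity of convex reliability-based blackbox design under mixed aleatory/epistemic uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies chance-constrained design problems whose convex objective and constraints are outputs of a noisy blackbox. The aleatory distribution is unknown and depends on an epistemic parameter with $k$ possible values. No gradient is available, and a realization of the uncertainties can be neither observed nor reused. An algorithm is proposed that returns a design with failure probabilities at most $(1+\eta)p$ for every epistemic value. The corresponding quantile of its cost is no larger than the global optimum of the conditional value-at-risk (CVaR) formulation at level $1-p$. Both properties hold up to a tolerance $\varepsilon$ on the outputs. For $n$ variables and any fixed $\eta>0$, the algorithm uses $\widetilde O(n^2(n+k)/p)$ evaluations, all within the bound constraints. The dependence on $1/\varepsilon$ is polylogarithmic, whereas solving the CVaR formulation itself requires a factor $\varepsilon^{-2}$. It is then proved that every algorithm needs $\Omega(n^3/p)$ evaluations, even for one affine constraint. The complexity is therefore $n^3/p$ up to logarithmic factors whenever $k\le n$.

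## 1 Introduction

Reliability-based design optimization (RBDO) seeks an inexpensive design that rarely fails. When the design is assessed by a simulator or an experiment, the problem may be written as

$$
\begin{array}{cl}
\displaystyle\min_{x\in\mathcal X,\ v\in\mathbb R} & v\\
\text{s.t.} & \mathbb P_\theta\big(C_0(x,\xi)>v\big)\le p_0,\quad \forall\theta\in\Theta,\\
& \mathbb P_\theta\big(C_j(x,\xi)>0\big)\le p_j,\quad \forall\theta\in\Theta,\ j\in\{1,\dots,m\}.
\end{array}
\tag{1}
$$

Here $\mathcal X\subset\mathbb R^n$ is a hyperrectangle, $C_0$ is the cost and $C_1,\dots,C_m$ are the limit state functions. The random vector $\xi$ carries the aleatory uncertainty. Its distribution $\mathbb P_\theta$ depends on an epistemic parameter $\theta$, which is only known to lie in a set $\Theta$ of size $k$. Write $p=\min_j p_j$.

Problem (1) is nonconvex even when the outputs are convex in $x$. It is commonly replaced by its CVaR approximation [12, 15], which is convex and conservative. In RBDO, this replacement serves to obtain a reliable design at the cost of the CVaR optimum. The question addressed here is how many blackbox evaluations such a design requires.

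### 1.1 Related work

The starting point is the work of Audet, Bigeon, Couderc and Kokkolaras [1]. They consider unknown distributions, an independent realization at every call, unrelaxable bounds and mixed uncertainties. Their RAMSA algorithm applies stochastic approximation to a smoothed CVaR problem. Its analysis does not assume convexity, but it is local and gives no evaluation count. In their experiments, the outputs are compressed by a fixed monotone map, and the final designs are judged by their failure probabilities. Both practices motivate the present method. Direct search for noisy constraints also has asymptotic guarantees [6].

The scenario approach [4, 16] gives finite-sample guarantees for convex chance constraints. However, it needs the whole function $C_j(\cdot,\xi)$ for each sampled $\xi$, so a blackbox must be rerun with the same realization. Jiang and Xie [9] show that a bisection scheme called ALSO-X finds chance-feasible points at least as good as the CVaR solution. Their analysis assumes that the stochastic subproblems can be solved.

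Bandit convex optimization works with independent noisy values. Gaussian online Newton methods [2, 7, 10] reach accuracy $\varepsilon$ in $\widetilde O(n^3/\varepsilon^2)$ evaluations, and the preprint [18] reports a dimension exponent below three. CVaR objectives are treated in [5]. These methods cannot avoid the factor $\varepsilon^{-2}$: Rajaraman and Han [14] prove a lower bound of order $n^{5/2}/\varepsilon^2$ on the ball for small $\varepsilon$. Their noise is additive, in which case minimizing the CVaR amounts to minimizing the mean.

The closest result with logarithmic dependence on $\varepsilon$ is due to Lee and Valiant [11]. They smooth the logarithm of a star-convex function and apply cutting planes. Their method accepts random functions, provided that all realizations share a minimizer and a minimum value. For a constraint, this means that some design never fails, which is typically false under Gaussian uncertainties. Table 1 compares these guarantees.

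**Table 1.** Guarantees for a single distribution, with logarithmic factors omitted.

| Method | Reuses $\xi$ | Benchmark | Cost |
|---|---|---|---|
| Scenario approach [4] | yes | design that never fails | $n/p$ entire functions |
| RAMSA [1] | no | local CVaR solution | no bound |
| Bandit methods [5, 7] | no | CVaR or mean optimum | at least $\varepsilon^{-2}$ |
| Star-convex method [11] | no | design that never fails | polynomial in $n$ and $1/p$ |
| **This work** | no | global CVaR optimum | $n^3/p$, optimal |

### 1.2 Contributions

First, Section 3 introduces a logarithmic transformation of the outputs, calibrated on two empirical quantiles. The transformed output is bounded but not convex. A quadratic model is built from it through a weighted Gaussian integration by parts. Whenever the current design is unreliable, this model separates the search distribution from a CVaR solution, with a margin that does not depend on $\varepsilon$.

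Second, Sections 4 and 5 turn this model into a covariance adaptation algorithm that uses $\widetilde O(n^2(n+k)/p)$ evaluations. The same run also competes with every design whose failure probabilities are smaller than required by a factor $\widetilde O(n)$. It may therefore succeed when the CVaR problem is infeasible.

Finally, Section 6 proves the lower bound $\Omega((n^3+k)/p)$. Thus the algorithm is optimal up to logarithmic factors for $k\le n$, and $n$ epistemic alternatives cost essentially no more than one.

## 2 Problem formulation

After an affine change of variables, $\mathcal X=[-1,1]^n$. An *evaluation* takes a pair $(x,\theta)\in\mathcal X\times\Theta$ and returns $(C_0(x,\xi),\dots,C_m(x,\xi))$ for a new, independent and unobserved $\xi\sim\mathbb P_\theta$. The levels satisfy $p_j\in(0,1/2]$. The Euclidean norm is denoted by $\|\cdot\|$.

**Assumption 1.** *The functions $C_j$ are measurable, and the following hold for all $j\in\{0,\dots,m\}$.*

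1. *For every $\xi$, the function $C_j(\cdot,\xi)$ is convex on $\mathcal X$.*
2. *There are a function $\kappa$ and a known constant $L$, with $\mathbb E_\theta[\kappa(\xi)]\le L$ for all $\theta$, such that for all $x,y\in\mathcal X$,*
$$|C_j(x,\xi)|\le\kappa(\xi),\qquad |C_j(x,\xi)-C_j(y,\xi)|\le\kappa(\xi)\|x-y\|_1 .$$

No differentiability, density or finite variance is required. The constant $L$ enters the complexity only through a logarithm, so a crude bound suffices.

Following [15], define

$$\mathrm{CVaR}_j^\theta(x)=\min_{t\in\mathbb R}\Big\{t+\frac1{p_j}\mathbb E_\theta\big[(C_j(x,\xi)-t)^+\big]\Big\}.$$

The CVaR approximation of Problem (1) is

$$v_{\rm CVaR}=\min_{x\in\mathcal X}\Big\{\max_\theta \mathrm{CVaR}_0^\theta(x)\ :\ \mathrm{CVaR}_j^\theta(x)\le0\ \ \forall\theta,\ \forall j\ge1\Big\}.\tag{2}$$

A second benchmark is $v_\beta$, the optimal value of Problem (1) when each $p_j$ is replaced by $\beta p_j$, with $\beta\in(0,1)$. An infeasible problem has value $+\infty$.

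Given a cost level $v$, set $\ell_0=v$ and $\ell_j=0$ for $j\ge1$.

**Definition 2.1.** *A design $x\in\mathcal X$ is $(\varepsilon,\eta)$-reliable at level $v$ if*

$$\mathbb P_\theta\big(C_j(x,\xi)>\ell_j+\varepsilon\big)\le(1+\eta)p_j,\qquad\forall\theta\in\Theta,\ j\in\{0,\dots,m\}.$$

If the cost is deterministic, the condition for $j=0$ reads $C_0(x)\le v+\varepsilon$.

Let $\varepsilon\in(0,L]$ and $\eta,\delta\in(0,1/2]$, where $\delta$ is the allowed probability that the algorithm fails. In the construction and analysis of the algorithm, the outputs and $\varepsilon$ are divided by $L$, so that $L=1$. The parameters are

$$
\begin{gathered}
\omega=\frac\varepsilon3,\qquad \rho=\frac\eta{13},\qquad M=\frac{M_0\,nk(m+1)}{p\,\omega\rho\,\delta},\qquad \Lambda=10\ln M,\qquad K=M^3,\\
R=\sqrt{50n\Lambda},\qquad \sigma=\frac{\rho}{10R\Lambda},\qquad \gamma=\frac{c\rho\sigma^2}{\Lambda^5},\qquad \beta=\frac{c\rho^2}{n\Lambda^3}.
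\end{gathered}
\tag{3}
$$

Here $c=10^{-5}$ and $M_0$ is a sufficiently large universal constant. In particular, $1/K<\beta p$.

## 3 Output transformation and quadratic model

This section extends the outputs beyond the bounds, derives the quadratic model, and chooses the transformation to which the model is applied.

### 3.1 Extension beyond the bound constraints

Let $\Pi$ be the coordinatewise projection onto $\mathcal X$, and define

$$\widetilde C_j(x,\xi)=C_j(\Pi x,\xi)+K\|x-\Pi x\|_1,\qquad x\in\mathbb R^n .$$

This quantity is obtained from one evaluation inside $\mathcal X$.

**Lemma 3.1.** *If $\kappa(\xi)\le K$, then $\widetilde C_j(\cdot,\xi)$ is convex and $K\sqrt n$-Lipschitz on $\mathbb R^n$.*

*Proof.* For $y\in\mathcal X$, one has $\|x-y\|_1=\|x-\Pi x\|_1+\|\Pi x-y\|_1$. Assumption 1 then gives
$$\widetilde C_j(x,\xi)=\min_{y\in\mathcal X}\{C_j(y,\xi)+K\|x-y\|_1\}.$$
This infimal convolution is convex and $K$-Lipschitz for $\|\cdot\|_1$. ∎

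### 3.2 A weighted Gaussian identity

The algorithm maintains a Gaussian distribution $\mathcal N(\mu,\Sigma)$ and samples from a narrower one:

$$X=\mu+\sigma\Sigma^{1/2}Z,\qquad Z\sim\mathcal N(0,I).$$

Define the vector polynomial

$$Q(Z)=\big(\sigma^{-1}-\sigma(\|Z\|^2-n-1)\big)Z .$$

**Lemma 3.2.** *Let $F:\mathbb R^n\to\mathbb R$ be Lipschitz, and set $g=\mathbb E[F(X)Q(Z)]$ and $H=\mathbb E[F(X)(ZZ^\top-I)]$. Let $y\in\mathbb R^n$, let $u=\Sigma^{-1/2}(y-\mu)$, and let $S$ be a symmetric matrix. Then*

$$g^\top u+u^\top Hu-\operatorname{tr}H=\mathbb E\big[(1+\sigma u^\top Z)\,\nabla F(X)^\top(y-X)\big],\tag{4}$$

$$\operatorname{tr}(HS)=\sigma\,\mathbb E\big[\nabla F(X)^\top\Sigma^{1/2}SZ\big].\tag{5}$$

*Proof.* For a polynomial vector field $V$, Gaussian integration by parts gives

$$\mathbb E\big[\nabla F(X)^\top\sigma\Sigma^{1/2}V(Z)\big]=\mathbb E\big[F(X)\,(Z^\top V-\operatorname{div}V)\big].$$

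Take $V=(1+\sigma u^\top Z)(u/\sigma-Z)$. Then $\sigma\Sigma^{1/2}V=(1+\sigma u^\top Z)(y-X)$, and

$$\operatorname{div}V=\|u\|^2-n-(n+1)\sigma u^\top Z.$$

Hence $Z^\top V-\operatorname{div}V=Q(Z)^\top u+(u^\top Z)^2-\|u\|^2-(\|Z\|^2-n)$, which proves (4). Taking $V=SZ$ proves (5). ∎

As a function of $u$, the left side of (4) is a quadratic with mean zero under $\mathcal N(0,I)$. The weight $1+\sigma u^\top Z$ is chosen to obtain this exact centering, and it is close to one when $\|u\|\le R$. Convexity of $F$ is not used.

### 3.3 Quantile transformation of the outputs

Fix a level $v$ with $|v|\le K$, a pair $(j,\theta)$, a mean $\mu\in\mathcal X$ and a matrix $0\prec\Sigma\preceq5nI$. Write $q=p_j$. Let $\xi\sim\mathbb P_\theta$, $Z$ and $U\sim\mathcal U[0,\omega]$ be independent, and set

$$G(x)=\widetilde C_j(x,\xi)-\ell_j-2\omega+U,\qquad Y=G(X).\tag{6}$$

The term $U$ makes the distribution of $Y$ continuous. Suppose that $\mu$ is unreliable for this pair, in the sense that

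$$\mathbb P_\theta\big(C_j(\mu,\xi)>\ell_j+2\omega\big)\ge(1+11\rho)q.\tag{7}$$

Suppose also that $a<b$ are approximate upper quantiles of $Y$:

$$|\mathbb P(Y>a)-(1+7\rho)q|\le\rho q,\qquad|\mathbb P(Y>b)-2\rho q|\le\rho q.\tag{8}$$

Define a scale, a weight and a transformation by

$$s=\max\{2|a|,\,b-a,\,\omega\},\qquad w(y)=\mathbf 1_{\{y>a\}}\min\Big\{1,\frac{s}{y-a}\Big\},\qquad \varphi(y)=\min\Big\{\Lambda,\ \frac1s\int_{-\infty}^yw\Big\}.\tag{9}$$

Thus $\varphi$ is zero below $a$, linear on $[a,a+s]$, and then logarithmic until it reaches $\Lambda$.

**Lemma 3.3.** *Under (7) and (8), the following hold.*

1. *$\mathbb E[w(Y)]\ge(1+3\rho)q$.*
2. *$|y\,w(y)|\le\frac32s\,\mathbf 1_{\{y>a\}}$ for all $y$.*
3. *$\mathbb E[Yw(Y)]+\omega q\ge\rho qs$.*

*Proof.* 1. The weight equals one on $(a,b]$, which has probability at least $(1+3\rho)q$.

2. This follows from $|a|\le s/2$ and the identity

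$$y\,w(y)=a\,w(y)+\min\{(y-a)^+,s\}.\tag{10}$$

3. It suffices to show that $\mathbb E[Yw(Y)]\ge\rho q\max\{2|a|,b-a\}$. If $a\ge0$, then (10) gives $\mathbb E[Yw(Y)]\ge aq+(b-a)\rho q$, which is enough.

Suppose that $a<0$, and let $\psi(y)=\min\{(y-a)^+,2|a|\}$. This function is nonnegative and nondecreasing, and $\psi(y)+\psi(-y)=2|a|$.

The event $\{G(\mu)>0,\ \kappa(\xi)\le K\}$ is independent of $Z$. By (7) and Markov's inequality, it has probability at least $(1+10\rho)q$. On this event, Lemma 3.1 gives $G(2\mu-X)\ge-G(X)$, so

$$\psi(G(X))+\psi(G(2\mu-X))\ge2|a|.$$

Since $X$ and $2\mu-X$ have the same distribution, $\mathbb E[\psi(Y)]\ge(1+10\rho)q|a|$. Moreover,

$$\min\{(y-a)^+,s\}\ge\psi(y)+(b-a-2|a|)^+\mathbf 1_{\{y>b\}}.$$

Using (10) and $\mathbb E[w(Y)]\le(1+8\rho)q$ yields

$$\mathbb E[Yw(Y)]\ge2\rho q|a|+\rho q(b-a-2|a|)^+=\rho q\max\{2|a|,b-a\}.\qquad∎$$

### 3.4 Quality of the model

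Draw $N_j=\lceil n/p_j\rceil$ independent copies $(Z_i,Y_i)$ of $(Z,Y)$, and form

$$\hat g=\frac1{N_jq}\sum_i\varphi(Y_i)Q(Z_i),\qquad\hat H=\frac1{N_jq}\sum_i\varphi(Y_i)(Z_iZ_i^\top-I).\tag{11}$$

A point $x^*\in\mathcal X$ is called a *reference design at level $v$* if every pair $(j,\theta)$ satisfies at least one of

$$\text{(i)}\ \ \mathrm{CVaR}_j^\theta(x^*)\le\ell_j,\qquad\qquad\text{(ii)}\ \ \mathbb P_\theta(C_j(x^*,\xi)>\ell_j)\le\beta p_j .$$

For such a point, write

$$u=\Sigma^{-1/2}(x^*-\mu),\qquad S=M^{-10}\Sigma^{-1},\qquad D=\hat g^\top u+\operatorname{tr}\big(\hat H(uu^\top+S-I)\big).\tag{12}$$

**Theorem 3.4.** *Suppose that (7) and (8) hold. Let $x^*$ be a reference design at level $v$ with $\|u\|^2+\operatorname{tr}S\le R^2$. Then the following hold.*

1. *$\mathbb E[D]\le-\rho/2$.*
2. *$\mathbb E\|\hat g\|^2\le24\Lambda^5/\sigma^2$ and $\mathbb E[\hat H^2]\preceq24\Lambda^5I$.*

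*Proof.* The decomposition $Q=(\sigma^{-1}-\sigma)Z-\sigma(\|Z\|^2-n-2)Z$ into Hermite polynomials gives

$$\mathbb E[QQ^\top]=\big((\sigma^{-1}-\sigma)^2+(2n+4)\sigma^2\big)I\preceq2\sigma^{-2}I.\tag{13}$$

1. One has $q\,\mathbb E[D]=\mathbb E[\varphi(Y)P(Z)]$, where

$$P(Z)=Q(Z)^\top u+\operatorname{tr}\big((ZZ^\top-I)(uu^\top+S-I)\big).$$

By (13), $\|P\|_{L^2}\le\sqrt2(R/\sigma+2R^2)\le2R/\sigma$. The expectation is split into three small terms and a main term.

*Exceptional realizations.* Let $\mathcal E=\{\kappa(\xi)>K\}$ in case (i). In case (ii), add the event $\{C_j(x^*,\xi)>\ell_j\}$ to $\mathcal E$. Then $\mathcal E$ is independent of $Z$ and $\mathbb P(\mathcal E)\le2\beta q$. Its contribution is at most

$$2\beta q\,\Lambda\cdot2R/\sigma=2000c\,\rho q=\rho q/50.$$

*The term containing $S$.* For fixed $(\xi,U)$ outside $\mathcal E$, the function $F=\varphi\circ G$ is $(K\sqrt n/\omega)$-Lipschitz, so Lemma 3.2 applies. Since $\Sigma^{1/2}S=M^{-5}S^{1/2}$, the term (5) is at most

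$$\sigma M^{-5}R\,K\sqrt n/\omega\le\rho q/M.$$

It remains to bound $\mathbb E[\mathbf 1_{\mathcal E^c}\,\tau\,\nabla F(X)^\top(x^*-X)]$, where $\tau=1+\sigma u^\top Z$.

*Gaussian tails.* Let

$$\mathcal G=\mathcal E^c\cap\{|u^\top Z|\le R\Lambda\}\cap\{\|Z\|\le\sqrt n+\Lambda\}.$$

The two conditions on $Z$ fail with total probability at most $3e^{-\Lambda^2/2}$. In particular, $\mathbb P(\mathcal G^c)\le\rho q/100$. Since $\Sigma\preceq5nI$, one has $\|X-\mu\|\le\|Z\|/\Lambda$. The integrand is therefore bounded in absolute value by

$$(1+\|Z\|)\,(K\sqrt n/\omega)\,(2\sqrt n+\|Z\|),$$

whose $L^2$ norm is at most $M^5$. By the Cauchy–Schwarz inequality, $\mathcal E^c\setminus\mathcal G$ contributes at most $2M^5e^{-\Lambda^2/4}\le\rho q/M$.

*Main term.* On $\mathcal G$, one has $|\tau-1|\le\rho/10$ and $\|X-\Pi X\|_1\le2n$. Hence $|Y|\le5nK$ and $(Y-a)/s\le M^4$, so the cap $\Lambda$ in (9) is inactive. Thus $\nabla F(X)=w(Y)\nabla G(X)/s$ almost surely on $\mathcal G$. By convexity of $G$, the main term is at most

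$$\frac1s\,\mathbb E\big[\mathbf 1_{\mathcal G}\,\tau\,w(Y)\,(G(x^*)-Y)\big].\tag{14}$$

Set $W=\mathbf 1_{\mathcal G}\tau w(Y)/(1+\rho/10)$. Then $0\le W\le1$, and Lemma 3.3.1 gives

$$\mathbb E[W]\ge\frac{1-\rho/10}{1+\rho/10}\Big(1+3\rho-\frac{\rho}{100}\Big)q\ge q.$$

Write $C^*=C_j(x^*,\xi)$. In case (i), let $t$ attain the minimum that defines the CVaR. Then

$$\mathbb E[WC^*]\le t\,\mathbb E[W]+\mathbb E[(C^*-t)^+]\le\mathbb E[W]\,\mathrm{CVaR}_j^\theta(x^*)\le\ell_j\,\mathbb E[W].$$

In case (ii), the same conclusion holds because $W=0$ whenever $C^*>\ell_j$. Since $G(x^*)\le C^*-\ell_j-\omega$, both cases give

$$\mathbb E[\mathbf 1_{\mathcal G}\tau w(Y)G(x^*)]\le-\omega q .$$

Next, Lemma 3.3.2 and $\mathbb P(Y>a)\le3q/2$ give

$$\mathbb E[\mathbf 1_{\mathcal G}\tau w(Y)Y]\ge\mathbb E[Yw(Y)]-\frac{3s}2\Big(\frac{\rho q}{100}+\frac\rho{10}\cdot\frac{3q}2\Big)\ge\mathbb E[Yw(Y)]-\frac{\rho qs}4 .$$

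By Lemma 3.3.3, expression (14) is at most $-3\rho q/4$. Adding the three small terms proves the first claim.

2. Gaussian hypercontractivity [8, Chapter 5] states that a real polynomial $P$ of degree at most three satisfies $\|P(Z)\|_{L^r}\le(r-1)^{3/2}\|P(Z)\|_{L^2}$ for $r\ge2$.

Here $0\le\varphi(Y)\le\Lambda\mathbf 1_{\{Y>a\}}$, $\mathbb P(Y>a)\le2q$ and $(2q)^{-2/\Lambda}\le e^{1/5}$. Hölder's inequality with $r=\Lambda$ therefore yields

$$\mathbb E\big[|\varphi(Y)P(Z)|^i\big]\le3q\,\Lambda^{5i/2}\|P\|_{L^2}^i,\qquad i\in\{1,2\}.$$

Let $V$ be an $\mathbb R^n$-valued polynomial of degree at most three with $\mathbb E[VV^\top]\preceq\nu I$, and let $\hat V=(N_jq)^{-1}\sum_i\varphi(Y_i)V(Z_i)$. The first-moment bound, applied in every direction, gives $\|\mathbb E\hat V\|^2\le9\Lambda^5\nu$. The second-moment bound, applied to every coordinate, gives

$$\mathbb E\|\hat V-\mathbb E\hat V\|^2\le\frac{3n\Lambda^5\nu}{N_jq}\le3\Lambda^5\nu .$$

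Hence $\mathbb E\|\hat V\|^2\le12\Lambda^5\nu$. Apply this to $V=Q$ with $\nu=2/\sigma^2$, and to $V=(ZZ^\top-I)z$ with $\nu=2\|z\|^2$ for each $z\in\mathbb R^n$. ∎

## 4 A quantile-rescaled covariance adaptation algorithm

Section 4.1 treats a fixed cost level, and Section 4.2 searches over the level.

### 4.1 Search at a fixed cost level

Set $T=\lceil40n\Lambda/(\gamma\rho)\rceil$ and $N_j'=\lceil10\Lambda/(\rho^2p_j)\rceil$. The *empirical upper $t$-quantile* of a sample is the smallest number exceeded by a fraction at most $t$ of the sample.

**Algorithm 1: search at level $v$.** Set $\mu=0$ and $\Sigma=I$. Repeat the following steps at most $T$ times, with new samples in each step.

1. **Test.** For every pair $(j,\theta)$, compute the frequency of $\{C_j(\mu,\xi)>\ell_j+2\omega\}$ over $N_j'$ evaluations. For a given $\theta$, the outputs share the same evaluations. If every frequency is at most $(1+12\rho)p_j$, return $\mu$. Otherwise, select a pair that exceeds this threshold.
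2. **Calibrate.** For this pair, draw $N_j'$ copies of $Y$ from (6). Let $a$ and $b$ be their empirical upper quantiles of orders $(1+7\rho)p_j$ and $2\rho p_j$. Define $\varphi$ by (9).
3. **Estimate.** Compute $\hat g$ and $\hat H$ by (11).
4. **Update.** With $B=I+2\gamma\hat H+4\gamma^2\hat H^2$, set
$$\mu'=\mu-\gamma\Sigma^{1/2}B^{-1}\hat g,\qquad\Sigma'=\Sigma^{1/2}B^{-1}\Sigma^{1/2}.$$
5. **Project.** Let $\mu$ minimize $(x-\mu')^\top(\Sigma')^{-1}(x-\mu')$ over $x\in\mathcal X$. Obtain $\Sigma$ from $\Sigma'$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,5n\}$.

If no design has been returned, report failure.

The update is always defined, because $B\succeq\frac34I$. Its form is that of natural evolution strategies [17] and Gaussian online Newton methods [2, 7, 10]. Sampling from a narrow distribution to obtain a centered surrogate goes back to the kernel method of [3]. The new ingredients are the transformation (9) and the identity (4), which does not require a convex loss.

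### 4.2 The QRCA algorithm

To *try* a level is to run Algorithm 1 independently up to $\lceil\Lambda\rceil$ times, stopping when a design is returned.

The quantile-rescaled covariance adaptation (QRCA) algorithm first tries the level $K$ and stores the returned design. It reports failure if there is none. It then bisects $[-K,K]$ by trying the midpoint. If a design is returned, it is stored and the midpoint becomes the upper endpoint. Otherwise, the midpoint becomes the lower endpoint. When the interval has length at most $\omega$, the last stored design is returned.

Apart from the evaluations, an iteration requires only sorting, matrix operations and one convex quadratic program over a box.

## 5 Convergence analysis

The main result is stated for the original value of $L$.

**Theorem 5.1.** *Let Assumption 1 hold, let $\varepsilon\in(0,L]$, and let $\eta,\delta\in(0,1/2]$. Suppose that $v^\circ=\min\{v_{\rm CVaR},v_\beta\}$ is finite, with $\beta$ given by (3). With probability at least $1-\delta$, the QRCA algorithm returns a design that is $(\varepsilon,\eta)$-reliable at level $v^\circ$. It evaluates the blackbox only in $\mathcal X$, and the number of evaluations is*

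$$O\!\left(\frac{n^2(n+k)}{\eta^6\,p}\,\ln^{12}\frac{nk(m+1)L}{p\,\varepsilon\eta\delta}\right).$$

The proof is given in Appendix A and has three parts.

- Progress is measured by the Kullback–Leibler divergence between a very narrow Gaussian centered at a reference design and $\mathcal N(\mu,\Sigma)$. This potential is nonnegative and initially at most $n\Lambda$.
- By Theorem 3.4, each failed test lowers the potential by at least $\gamma\rho/4$ in expectation. Up to logarithms and powers of $\eta$, this is $1/n$.
- A test is therefore passed within $\widetilde O(n^2)$ iterations, each of which uses $\widetilde O((n+k)/p)$ evaluations.

The next corollary covers three common variants of the problem.

**Corollary 5.2.** *Let Assumption 1 hold, fix $\eta$, and suppose that Problem (2) is feasible.*

1. *(No constraint tolerance.) Suppose that some $\bar x\in\mathcal X$ satisfies $\mathrm{CVaR}_j^\theta(\bar x)\le-\lambda$ for all $j\ge1$ and all $\theta$, with $\lambda\in(0,L]$ known. Then $\widetilde O(n^2(n+k)/p)$ evaluations give a design $\hat x$ that is $(\varepsilon,\eta)$-reliable at level $v_{\rm CVaR}$ and satisfies $\mathbb P_\theta(C_j(\hat x,\xi)>0)\le(1+\eta)p_j$ for all $j\ge1$ and all $\theta$.*
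2. *(Interval uncertainty.) Suppose that $\Theta$ is a hyperrectangle, that $\xi=\theta+\zeta$ for a fixed log-concave random vector $\zeta$, and that each $C_j(x,\cdot)$ is quasiconvex. Then Theorem 5.1 holds over all of $\Theta$, with $k$ equal to its number of vertices.*
3. *(Expected cost.) Suppose that $C_0(x,\xi)$ has variance at most a known $\varsigma^2$ for all $x$ and $\theta$. Then $\widetilde O\big(n^2(n+k)(1/p+\varsigma^2/\varepsilon^2)\big)$ evaluations give a design satisfying Definition 2.1 for $j\ge1$. Its worst-case expected cost exceeds that of any feasible point of Problem (2) by at most $4\varepsilon$.*

*Each conclusion holds with probability at least $1-\delta$.*

*Proof.* 1. Set $\varepsilon'=\varepsilon\lambda p_0/(3L)$ and add $\varepsilon'$ to each constraint. Move a solution of (2) a fraction $\varepsilon'/\lambda$ of the way toward $\bar x$. By convexity, the resulting point is feasible for the shifted problem. Since $|\mathrm{CVaR}_0^\theta|\le L/p_0$, its objective is at most $v_{\rm CVaR}+2\varepsilon/3$. Apply Theorem 5.1 with tolerance $\varepsilon'$ and constant $2L$.

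2. By Prékopa's theorem [13], the map $\theta\mapsto\mathbb P(\theta+\zeta\in\mathcal D)$ is log-concave for every convex set $\mathcal D$. Its minimum over $\Theta$ is therefore attained at a vertex. Applying this to the sublevel sets of $C_j(x,\cdot)$ shows that reliability at the vertices implies reliability on $\Theta$. Restricting $\Theta$ to its vertices cannot increase $v^\circ$.

3. Replace $C_0$ by the average of $\lceil\varsigma^2/\varepsilon^2\rceil$ independent outputs, and take $p_0=1/2$. The CVaR of this average exceeds its mean by at most $\varepsilon$. If the average exceeds $t$ with probability at most $3/4$, then its mean is at most $t+2\varepsilon$ by Chebyshev's inequality. Theorem 5.1 now gives the accuracy. The count follows because an iteration uses only $\widetilde O(n+k)$ averaged outputs. ∎

## 6 A matching lower bound

**Theorem 6.1.** *There are universal constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $m=1$, $p_0=p_1=p\le1/5$, $\eta\le1$ and $\varepsilon\le L/(120n^2)$. Consider a randomized adaptive algorithm that uses at most $N$ evaluations. Suppose that, on every instance satisfying Assumption 1 with $v_{\rm CVaR}<\infty$, it returns an $(\varepsilon,\eta)$-reliable design at level $v_{\rm CVaR}$ with probability at least $2/3$. Then*

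$$N\ge c_0\,\frac{n^3+k}{p}.$$

*This remains true when $C_0=0$ and $C_1$ is affine in $x$.*

The proof adapts three ideas of Rajaraman and Han [14]: hiding a target behind a random matrix, tracking the posterior Fisher matrix, and deriving anticoncentration from it. Here the matrix is placed in the variance of the output. This leads to a recursion on a determinant and to the exponent three.

*Proof.* By scaling, take $L=n^2$ and $\varepsilon\le\varepsilon_0:=1/120$. Steps 1 to 4 prove the term $n^3/p$, with all $\mathbb P_\theta$ equal.

**Step 1: the instances.** Let $d=\lfloor n/2\rfloor$ and write $x=(y,z)\in[-1,1]^{2d}$, ignoring a possible last coordinate. Let $A\in\mathbb R^{(d+1)\times d}$ have top block $A'\in\mathbb R^{d\times d}$ and last row $h^\top/d$. The entries of $A'$ and $h$ are independent standard Gaussian variables, drawn once. Define

$$r=Ay-\begin{pmatrix}dz\\0.7\end{pmatrix},\qquad f^2=\|r\|^2+\varepsilon_0^2,\qquad C_1(x,\xi)=\chi\,(r^\top\xi'+\varepsilon_0\xi'')-2\varepsilon_0 .$$

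The components of $\xi=(\chi,\xi',\xi'')$ are independent, with $\chi\sim\mathrm{Bernoulli}(5p)$, $\xi'\sim\mathcal N(0,I_{d+1})$ and $\xi''\sim\mathcal N(0,1)$. An evaluation thus reveals a sample of $\mathcal N(0,f^2)$ with probability $5p$, and nothing about $A$ otherwise.

With probability $1-o(1)$ as $d\to\infty$,

$$\|A\|_F\le2d,\qquad\|h\|_1\ge0.7d,\qquad\|A'\operatorname{sign}(h)\|_\infty\le d.$$

On this event, Assumption 1 holds with $\kappa=\|A^\top\xi'\|_1+d\|\xi'\|_1+|\xi''|+1$, whose mean is at most $2d^{3/2}+d(d+1)+2\le n^2$. The point given by $y=0.7d\operatorname{sign}(h)/\|h\|_1$ and $z=A'y/d$ lies in $\mathcal X$ and has $r=0$. Its CVaR is at most $(5/\sqrt{2\pi}-2)\varepsilon_0<0$, so $v_{\rm CVaR}=0$.

**Step 2: a reliable design reveals $h$.** A reliable design satisfies $5p\,\mathbb P(\xi''>3\varepsilon_0/f)\le2p$. Since $\mathbb P(\xi''>1/4)>0.4$, this forces $f\le12\varepsilon_0=0.1$. Hence $h^\top y/d\ge0.6$.

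Every design satisfies $h^\top y/d\ge-\|h\|_1/d$, and $\|h\|_1/d$ tends to $\sqrt{2/\pi}<0.8$ in $L^1$. For large $d$, the output $(\hat y,\hat z)$ therefore satisfies

$$\mathbb E[h^\top\hat y]/d\ge0.6\cdot\tfrac23-0.8\cdot\tfrac13-o(1)\ge\tfrac18 .$$

Let $\mathbb E_t$ denote expectation conditional on the random seed of the algorithm and the first $t$ evaluations. Since $\|\hat y\|^2\le d$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,\|\mathbb E_Nh\|^2\ge d/64.\tag{15}$$

**Step 3: growth of the posterior information.** Let $\pi_t$ be the posterior density of $A$, and define

$$\Gamma_t=\nabla_A\ln\pi_t(A),\qquad J_t=\mathbb E_t[\Gamma_t^\top\Gamma_t]\in\mathbb R^{d\times d}.$$

Then $J_0=d(d+1)I$. Since $f\ge\varepsilon_0$, the density $\pi_t$ is the Gaussian prior times a smooth, positive, bounded function with bounded logarithmic gradient. This justifies the integrations by parts below.

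Let $\alpha=h/d$, and let $\Gamma_t'$ be the last row of $\Gamma_t$. Integration by parts gives $\mathbb E_t[(\alpha-\mathbb E_t\alpha)\Gamma_t']=-I$. Also, $\mathbb E_t[\Gamma_t'^\top\Gamma_t']\preceq J_t$. The matrix Cauchy–Schwarz inequality then shows that $J_t\succ0$ and

$$\operatorname{Cov}_t(h)\succeq d^2J_t^{-1}.\tag{16}$$

Consider evaluation $t+1$, made at $(y,z)$. If $y\ne0$, set $e=J_t^{-1}y/(y^\top J_t^{-1}y)$, so that $e^\top y=1$. The matrix field $A\mapsto re^\top/f^2$ has divergence

$$\frac{d+1}{f^2}-\frac{2\|r\|^2}{f^4}\ge\frac{d-1}{f^2}.$$

As in the proof of Hardy's inequality, integration by parts yields

$$(d-1)\,\mathbb E_t[f^{-2}]\le-\mathbb E_t\big[r^\top\Gamma_te/f^2\big]\le\big(\mathbb E_t[f^{-2}]\big)^{1/2}\big(e^\top J_te\big)^{1/2}.$$

Consequently,

$$\mathbb E_t[f^{-2}]\;y^\top J_t^{-1}y\le(d-1)^{-2},\tag{17}$$

and this also holds for $y=0$.

If the evaluation reveals a Gaussian sample $O$, then Bayes' rule gives

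$$\Gamma_{t+1}-\Gamma_t=(O^2/f^2-1)\,ry^\top/f^2.$$

Otherwise the increment is zero. Given $A$ and the past, the increment has mean zero. Since $O^2/f^2-1$ has variance two and $\|r\|\le f$,

$$\mathbb E_t[J_{t+1}]\preceq J_t+10p\,\mathbb E_t[f^{-2}]\,yy^\top .$$

The function $J\mapsto(\det J)^{1/d}$ is concave and increasing on positive definite matrices. Jensen's inequality and (17) give

$$\mathbb E_t\big[(\det J_{t+1})^{1/d}\big]\le(\det J_t)^{1/d}\Big(1+\frac{10p}{(d-1)^2}\Big)^{1/d}.$$

Iterating this bound yields

$$\mathbb E\big[(\det J_N)^{1/d}\big]\le d(d+1)\exp(\Delta),\qquad\text{where }\Delta=\frac{10pN}{d(d-1)^2}.$$

**Step 4: the cubic term.** The arithmetic–geometric mean inequality gives $\operatorname{tr}J^{-1}\ge d\,(\det J)^{-1/d}$. By (16) and Jensen's inequality,

$$\mathbb E[\operatorname{tr}\operatorname{Cov}_N(h)]\ge\frac{d^2}{d+1}\exp(-\Delta)\ge d-1-d\Delta .$$

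Since $\mathbb E\|h\|^2=d$, it follows that $\mathbb E\|\mathbb E_Nh\|^2\le1+d\Delta$. Comparison with (15) gives $\Delta\ge1/100$ for large $d$. Therefore $N\ge d(d-1)^2/(1000p)$.

**Step 5: the epistemic term.** Draw a sign $\iota$ and a value $\theta^*\in\Theta$ uniformly and independently. Let $C_1(x,\xi)=\xi(1+\iota x_1)/2$, where $\xi\sim\mathrm{Bernoulli}(3p)$ under $\theta^*$ and $\xi=0$ under every other value. Any point with $x_1=-\iota$ is feasible for (2), and a reliable design must satisfy $\iota x_1<0$.

Until some call has $\xi=1$, the algorithm behaves as if all outputs were zero. Such a call occurs with probability at most $3pN/k$. Hence $2/3\le1/2+3pN/k$, which gives $N\ge k/(18p)$. Combining the two bounds proves the theorem. ∎

The cubic cost of these instances comes from the independence of the realizations. If $\xi$ could be reused, $O(n/p)$ calls would find of order $n$ realizations with $\chi=1$. Each of the corresponding affine functions could be recovered with $n+1$ further calls. Their sample covariance would determine $f^2$ up to a factor $1\pm1/4$, and minimizing this estimate would give a reliable design. The total would be $O(n/p+n^2)$.

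## 7 Concluding remarks

For convex outputs and $k\le n$ epistemic values, a reliable design at the cost of the CVaR optimum requires $n^3/p$ independent evaluations, up to logarithmic factors. The tolerance and the number of constraints appear only in the logarithms. This is possible because the algorithm never estimates a CVaR. It estimates failure frequencies and quantiles, and the CVaR condition is used only in the analysis.

The result has several limits. It requires convexity and a positive slack $\eta$. It competes with $v_{\rm CVaR}$ and $v_\beta$, and not with the exact optimum of Problem (1). For $k>n$, a gap remains between the bounds $(n^3+k)/p$ and $n^2k/p$. Finally, the constants and logarithmic powers were chosen to simplify the proofs, and no numerical performance is claimed.

## Appendix A. Proof of Theorem 5.1

The normalization $L=1$ is used. Every CVaR of the cost lies in $[-1,1/p]$. By Markov's inequality, $v_\beta\in[-2,1/(\beta p)]$ whenever it is finite. Hence $-K<v^\circ<K$. Moreover, every level $v>v^\circ$ admits a reference design.

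**Step 1: number of evaluations.** At most $\Lambda$ levels are tried, each with at most $\lceil\Lambda\rceil$ runs. A run has at most $T=O(n^2\Lambda^9/\rho^4)$ iterations, and an iteration uses $O\big((n+k\Lambda/\rho^2)/p\big)$ evaluations. The product gives the stated bound. Every evaluation is made at $\mu$ or at $\Pi X$, and both lie in $\mathcal X$.

**Step 2: accuracy of the tests and quantiles.** Call an iteration *accurate* if the following hold.

- Every pair whose failure probability exceeds $(1+13\rho)p_j$ fails the test.
- Every pair whose failure probability is below $(1+11\rho)p_j$ passes the test.
- If the calibration step is reached, its quantiles satisfy (8).

By Bernstein's inequality, a frequency based on $N_j'$ samples with mean at most $2p_j$ deviates by $\rho p_j$ in a given direction with probability at most

$$\exp(-N_j'\rho^2p_j/5)\le M^{-20}.$$

The first two properties follow from this bound and the stochastic monotonicity of the binomial distribution.

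For the third, apply the bound at four thresholds where $\mathbb P(Y>t)/p_j$ equals $1+8\rho$, $1+6\rho$, $3\rho$ and $\rho$. These thresholds exist because $Y$ has a continuous distribution. Outside the four deviation events, $a$ lies between the first two thresholds and $b$ lies between the last two.

The whole algorithm involves $O(\Lambda^2Tk(m+1))\le M^5$ such events. All iterations are therefore accurate with probability at least $1-M^{-15}$. The same bound holds for any single run, conditionally on its past.

**Step 3: the potential.** Fix a level $v\in(v^\circ,K]$ and a reference design $x^*$. With $u$ and $S$ as in (12), define

$$\Phi(\mu,\Sigma)=\mathrm{KL}\big(\mathcal N(x^*,M^{-10}I)\,\|\,\mathcal N(\mu,\Sigma)\big)=\tfrac12\big(\|u\|^2+\operatorname{tr}S-n-\ln\det S\big)\ge0 .$$

Initially, $\Phi\le n(1/2+5\ln M)\le n\Lambda$. The inequality $\ln t\le t/2$ gives $\|u\|^2+\operatorname{tr}S\le4\Phi+2n$. Therefore

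$$\Phi\le10n\Lambda\quad\Longrightarrow\quad\|u\|^2+\operatorname{tr}S\le R^2.\tag{18}$$

The projection step does not increase $\Phi$. For the mean, this holds because $x^*\in\mathcal X$ and the projection uses the metric $(\Sigma')^{-1}$. For the covariance, an eigenvalue $\lambda$ with unit eigenvector $e$ enters $2\Phi$ through the term

$$\frac{(e^\top(x^*-\mu))^2+M^{-10}}{\lambda}+\ln\lambda .$$

After the mean is projected, the numerator is at most $4n+1\le5n$. The term is thus nondecreasing for $\lambda\ge5n$, and capping the eigenvalue cannot increase it.

**Step 4: decrease of the potential.** In the coordinates $\Sigma^{-1/2}(x-\mu)$, the reference Gaussian is $\mathcal N(u,S)$. The update replaces $\mathcal N(0,I)$ by $\mathcal N(-\gamma B^{-1}\hat g,B^{-1})$. Thus

$$\Phi(\mu',\Sigma')-\Phi(\mu,\Sigma)=\gamma\hat g^\top u+\tfrac12\operatorname{tr}\big((B-I)(uu^\top+S)\big)+\tfrac{\gamma^2}2\hat g^\top B^{-1}\hat g-\tfrac12\ln\det B .$$

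For every real $t$, one has $\ln(1+t+t^2)\ge t-t^2$. Indeed, $e^t\le1+t+t^2$ for $t\le1$, and the right side is negative for $t>1$. Applying this to the eigenvalues of $2\gamma\hat H$ and using $B\succeq\frac34I$ gives

$$\Phi(\mu',\Sigma')-\Phi(\mu,\Sigma)\le\gamma D+2\gamma^2\operatorname{tr}\big(\hat H^2(uu^\top+S+I)\big)+\gamma^2\|\hat g\|^2 .$$

Call an iteration *regular* if it starts with $\Phi\le10n\Lambda$, is accurate, and does not return a design. Regularity is determined before the samples in (11) are drawn. In a regular iteration, (7) and (8) hold, and (18) gives the remaining hypothesis of Theorem 3.4. The conditional expected change of $\Phi$ is then at most

$$-\frac{\gamma\rho}2+24\gamma^2\Lambda^5\big(2R^2+2n+\sigma^{-2}\big)\le-\frac{\gamma\rho}2+48c\,\gamma\rho\le-\frac{\gamma\rho}4.\tag{19}$$

**Step 5: success of one run.** Let $\nu\le T$ be the number of consecutive regular iterations at the start of the run, and let $\Phi_\nu$ be the potential after them. Summing (19) gives

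$$\mathbb E[\Phi_\nu]+\frac{\gamma\rho}4\,\mathbb E[\nu]\le n\Lambda .$$

Markov's inequality gives $\mathbb P(\Phi_\nu>10n\Lambda)\le1/10$ and $\mathbb P(\nu=T)\le1/10$. Outside these two events, iteration $\nu+1$ is either inaccurate or returns a design. By Step 2, the run returns a design with probability at least $1/2$.

**Step 6: the bisection.** By Step 5, trying a level $v>v^\circ$ fails with conditional probability at most $2^{-\Lambda}\le M^{-6}$. Hence, with probability at least

$$1-\Lambda M^{-6}-M^{-15}\ge1-\delta,$$

all iterations are accurate and every tried level above $v^\circ$ returns a design.

On this event, the lower endpoint of the bisection never exceeds $v^\circ$. The final upper endpoint $v$ therefore satisfies $v\le v^\circ+\omega$. The stored design passed an accurate test at level $v$, so it is $(2\omega,13\rho)$-reliable at that level. Since $3\omega=\varepsilon$ and $13\rho=\eta$, it is $(\varepsilon,\eta)$-reliable at level $v^\circ$. ∎
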